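\documentclass[12pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ut}{\tilde{\mathcal{U}}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Classical Simulation of Clifford Data Regression\\ by Extrapolation in the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clifford Data Regression (CDR) corrects a noisy quantum device with a model fitted on classically simulable circuits. This work asks when the device itself can be replaced by a classical computer. We consider circuits of any size and connectivity with known noise, in which each non-Clifford gate is followed by dephasing or depolarizing noise of rate $\gamma$, and the Clifford gates are noiseless or suffer Pauli noise. We prove that every such circuit is within $\epsilon$, in the norm induced by the Frobenius norm, of a signed mixture of Clifford circuits of total weight $\epsilon^{-O(1/\gamma)}$, regardless of the number of non-Clifford gates. The order of the exponent is optimal. For constant $\gamma$, this gives polynomial-time classical estimates of expectation values on most inputs, improving on the known quasi-polynomial bound for gate-based noise. It also gives additive estimates of output probabilities and of the moments used in virtual distillation on every input. Consequently, a non-adaptive CDR protocol with polynomially many shots and outcomes per shot can be simulated on most inputs, for any feature map and any efficient model. For a fixed input and gate-independent Pauli noise, we show that a linear model with overhead $A$ yields a classical estimator with overhead $A^{O(1/\gamma)}$, provided that it is unbiased on a family of circuits closed under its own insertions and faults. A version for biased models is also given.
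\end{abstract}

\section{Introduction}

Quantum error mitigation (QEM) estimates the ideal expectation value of a circuit from many runs of a noisy device, without encoding the computation. Its best known forms are zero noise extrapolation (ZNE) and probabilistic error cancellation (PEC) \cite{temme,li}. Learning-based techniques fit the correction on circuits that resemble the target but are easy to simulate \cite{strikis,czarnik,lowe}. In Clifford Data Regression (CDR), these circuits are obtained by replacing most non-Clifford gates with Clifford gates.

P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa \cite{source} describe CDR in terms of feature maps, propose feature maps based on repetition and insertion, and bound the error on the target circuit. Their bound is proportional to the total weight $N(\boldsymbol\theta)$ of a decomposition of the target into the training circuits, which is exponential in the number of replaced gates. It becomes small only when the training set has many more than $N(\boldsymbol\theta)^2$ elements. At that point, a signed average of the training labels already estimates the target value, and the device is no longer needed. This raises the question studied here: at a fixed noise rate, can CDR ever be superpolynomially faster than a classical computer?

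The sampling lower bounds of \cite{takagi,quek,source} do not settle this question, since they leave open that some circuits are both easy to mitigate and hard to simulate. Classical algorithms for noisy circuits give partial answers. Truncating Pauli paths is efficient on average over random gates or angles \cite{aharonov23,fontana}, and on fixed inputs when non-Clifford gates are sufficiently sparse \cite{gonzalez}. Geometrically local circuits with noise on every qubit can be sampled beyond a constant depth \cite{nelson}. The closest earlier result is due to Schuster, Yin, Gao and Yao \cite{schuster}, who treat every circuit on most inputs and deduce a limitation on QEM. Their algorithm is polynomial if all qubits are depolarized in all layers and the observable is a sum of polynomially many Pauli operators. It is quasi-polynomial for general observables, and also when noise is attached only to gates and readout.

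In this paper, we obtain polynomial bounds while requiring noise only on the non-Clifford gates. The noise model, given in Section \ref{sec:noise}, is assumed to be known. The bounds depend on a single number $\kappa$, the factor by which the noise must be amplified to turn every gate into a mixture of Clifford gates. For a noise rate $\gamma\le 1$ one has $\kappa=O(1/\gamma)$. The results are the following.
\begin{itemize}
\item Every such circuit has an $\epsilon$-approximate Clifford decomposition, in the norm induced by the Frobenius norm, of weight at most $\epsilon^{1-\pi\kappa/2}$ (Theorem \ref{th:dec}). For a Pauli observable, an expansion in Pauli operators of weight $\epsilon^{1-\kappa}$ suffices, and neither weight can have an exponent better than $1-\kappa$ (Propositions \ref{pr:pauli} and \ref{pr:lower}).
\item In time $\epsilon^{-\pi\kappa}$ times a polynomial, one can estimate noisy expectation values on most inputs, and output probabilities and moments of the output state on every input (Theorem \ref{th:sim}).
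\item Non-adaptive CDR with $M$ shots, each having polynomially many outcomes, can be simulated on most inputs with cost $M^{O(\kappa)}$, whether its model is linear or not (Theorem \ref{th:cdr}).
\item On a fixed input, with gate-independent Pauli noise, linear models of insertion type can be replaced by classical estimators if they are sufficiently accurate on a closed family of circuits (Theorem \ref{th:fixed}). For a Pauli observable, accuracy on all Clifford substitutions is enough (Proposition \ref{pr:train}).
\end{itemize}

The method combines two ingredients that appear side by side in \cite{source}: the noise factor of the ZNE-based feature map, and the Clifford decomposition of a rotation. We let the noise factor be complex, and extrapolate to the noise level of the device from levels at which the circuit is a Clifford mixture. The analytic tool is the classical interpolation argument on a strip \cite{hirschman,widder}. Analytic continuation has served as an algorithm for partition functions \cite{barvinok}, population recovery \cite{moitra} and short-time dynamics \cite{wild}, and extrapolation in an artificial dissipation is used heuristically in \cite{rakovszky}. What we add is the observation that a noisy circuit remains a contraction at complex noise factors, which makes the extrapolation stable for circuits of any size.

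Section \ref{sec:framework} fixes the framework and the noise model. Section \ref{sec:dec} presents the decompositions, and Section \ref{sec:analysis} derives the classical estimators and the lower bound. Section \ref{sec:conclusions} concludes, and the proofs are collected in the appendices.

\section{General Framework of Noisy Circuits and CDR}\label{sec:framework}

Let $U$ be a circuit on $n$ qubits and let $x\in\{0,1\}^n$ be its input. The quantity to be estimated is
\begin{equation}
f_x(U)=\bra{x}U^\dagger O U\ket{x},\qquad O=\sum_{y\in\{0,1\}^n}o(y)\ket{y}\bra{y},
\end{equation}
where $o(y)\in[-1,1]$ is efficiently computable. Pauli observables take this form after a Clifford change of basis. The input in \cite{source} is $x=0$, and choosing $x$ at random amounts to adding a first layer of random $X$ gates. We call a distribution of inputs \emph{$c$-flat} if no string has probability above $c\,2^{-n}$. The uniform distribution is $1$-flat, and each qubit fixed to $\ket0$ doubles $c$. Statements about \emph{most inputs} refer to averages over such a distribution.

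A CDR protocol runs $J$ perturbed versions of $U$ on the device, $N$ times each. The empirical means $\phi_1,\dots,\phi_J$ are the \emph{features}. The perturbations considered in \cite{source} repeat the circuit, insert rotations, or fold CNOT gates. The same features are collected for $S$ training circuits whose ideal values are computed classically. A model, usually
\begin{equation}\label{eq:linear}
\hat f=\alpha_0+\sum_{j=1}^J\alpha_j\phi_j ,
\end{equation}
is fitted on these data and evaluated on the features of $U$. The total number of shots is $M=NJ(S+1)$.

We write $\|B\|_F=\sqrt{\Tr B^\dagger B}$ for the Frobenius norm, and $\|\mathcal E\|_{F\to F}$ for the norm that it induces on linear maps. Running times assume exact real arithmetic. The size $L$ of an instance bounds the number of gates and the time needed to sample the faults and to evaluate $o$. We use throughout that a Clifford circuit with a computational basis input can be sampled in polynomial time \cite{aaronson}.

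\subsection{Noise model}\label{sec:noise}

A \emph{noisy circuit} is a channel $\Ut=\Ut_1$, where
\begin{equation}\label{eq:circuit}
\Ut_\lambda=\E\Big[\mathcal C_\ell\circ e^{-\lambda\gamma_\ell\mathcal L_\ell}\circ\mathcal G_\ell\circ\mathcal C_{\ell-1}\circ\cdots\circ\mathcal C_1\circ e^{-\lambda\gamma_1\mathcal L_1}\circ\mathcal G_1\circ\mathcal C_0\Big]
\end{equation}
and $\lambda$ is the noise factor. The $\mathcal C_i$ are Clifford unitary channels drawn from a joint distribution that can be sampled efficiently. They contain the Clifford gates and any Pauli faults, which may be absent or correlated in space and time. Each $\mathcal G_i$ is followed by noise of rate $\gamma_i>0$. The generator $\mathcal L_i$ acts on Pauli operators as $\mathcal L_i(Q)=w_i(Q)\,Q$, and two types of gate are allowed.
\begin{itemize}
\item[(R)] $\mathcal G_i$ is a rotation $e^{-\mathrm i\theta_iP_i/2}$ about a Pauli operator $P_i$, followed by dephasing. That is, $w_i(Q)=1$ if $Q$ anticommutes with $P_i$, and $w_i(Q)=0$ otherwise. We set
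\begin{equation}
m_i=\ln\big(|\cos\theta_i|+|\sin\theta_i|\big)\le\tfrac12\ln2 .
\end{equation}
\item[(G)] $\mathcal G_i$ is any unital channel on $q\in\{1,2\}$ qubits, each of which is then depolarized with probability $1-e^{-\gamma_i}$. That is, $w_i(Q)$ counts the non-identity factors of $Q$ on these qubits. We set $m_i=\ln\big(q(4^q-1)\big)\le\ln30$.
\end{itemize}
For $\kappa>1$, we say that the circuit has \emph{ratio at most $\kappa$} if
\begin{equation}
m_i\le\kappa\,\gamma_i\qquad\text{for all }i .
\end{equation}
This condition concerns one gate at a time. For $T$ gates with dephasing rate $\gamma$ it reads $\kappa\ge\ln2/(2\gamma)$. For rotations it is implied by $\kappa\ge|\theta_i|/\gamma_i$, so $\kappa$ stays bounded under finer Trotterization if the noise is proportional to the angle.

A depolarizing channel of rate $\gamma$ is the composition of three dephasing channels of rate $\gamma/2$, so a depolarized one-qubit rotation is also of type (R). The model covers both noise models of \cite{schuster}. It also covers the one simulated in \cite{source}, where only the CNOT gates are noisy, as long as every qubit meets a CNOT. Indeed, one-qubit gates commute with depolarizing noise and can be merged into a neighboring CNOT, giving gates of type (G). Repetition, insertion of one-qubit gates and folding all preserve this form.

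\section{Clifford Decompositions of Noisy Circuits}\label{sec:dec}

In this section, we first recall the gate-by-gate decomposition and then introduce two decompositions whose weight does not grow with the circuit.

\subsection{Decompositions in prior works}

Any gate is a signed combination of stabilizer operations, and multiplying these combinations gives an exact decomposition of the circuit \cite{bennink}. The weights multiply as well, which is the origin of the factor $N(\boldsymbol\theta)$ in \cite{source}. A recent variant determines the coefficients with the help of a noisy device \cite{zhang}. The signs disappear when the noise is strong enough \cite{virmani,buhrman}. We need this known fact in the following form.

\begin{lemma}\label{le:mix}
For a gate of type (R) or (G) and any $u\ge m_i$, the channel $e^{-u\mathcal L_i}\circ\mathcal G_i$ is a convex combination of Clifford unitary channels on the same qubits, with efficiently computable probabilities.
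\end{lemma}
\begin{proof}
See Appendix \ref{ap:mix}.
\end{proof}

Hence $\Ut_\lambda$ is a Clifford mixture for every real $\lambda\ge\kappa$. The device, however, operates at $\lambda=1$, where the product decomposition generally has weight exponential in $\ell$.

\subsection{Extrapolated decomposition}

Expression \eqref{eq:circuit} defines an entire function of $\lambda$. For non-real $\lambda$ the map $\Ut_\lambda$ is in general not a channel, but it keeps one property of unital channels.

\begin{lemma}\label{le:contr}
If $\Re\lambda\ge0$, then $\|\Ut_\lambda\|_{F\to F}\le1$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:dec}.
\end{proof}

A bounded analytic function on the half-plane can be recovered at $\lambda=1$ from its values on the ray $[\kappa,\infty)$, at a cost polynomial in the accuracy. To make this explicit, let
\begin{equation}\label{eq:omega}
\omega=\frac2\pi\arcsin\frac1\kappa,\qquad\text{so that}\qquad 1<\frac1\omega\le\frac{\pi\kappa}{2},
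\end{equation}
and fix $\epsilon\in(0,1]$. We generate a weight $\xi$ and a Clifford circuit $W$ as follows.
\begin{enumerate}
\item Draw $v$ uniformly from $[0,1)$, and define $t\ge0$ by
\[
\tanh(\pi t/2)=\frac{\tan(\pi\omega v/2)}{\tan(\pi\omega/2)} .
\]
\item Set $\Lambda=\kappa\cosh(\pi t/2)$ and $\xi=\omega\,\epsilon^{1-1/\omega}\cos\big(t\ln(1/\epsilon)/\omega\big)$.
\item Draw $W$ from the Clifford mixture $\Ut_\Lambda$. That is, draw the $\mathcal C_i$, and replace each noisy gate independently according to Lemma \ref{le:mix} with $u=\Lambda\gamma_i$.
\end{enumerate}
Like a training circuit, $W$ has the same layout as the target. We denote its channel by $\mathcal W$.

\begin{theorem}\label{th:dec}
For every noisy circuit of ratio at most $\kappa$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:main}
\big\|\Ut-\E[\xi\,\mathcal W]\big\|_{F\to F}\le(1-\omega)\,\epsilon,\qquad
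|\xi|\le\omega\,\epsilon^{1-1/\omega}\le\epsilon^{1-\pi\kappa/2}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:dec}.
\end{proof}

Neither bound involves the number of qubits, the depth, the connectivity or the number of non-Clifford gates. The price is that the decomposition is approximate, in a norm that does not control every input and observable at once. Section \ref{sec:complexity} explains why some restriction of this kind is unavoidable.

\subsection{Pauli observables}

For a single Pauli observable, Lemma \ref{le:contr} gives a smaller exponent. The procedure is the Pauli path sampling of \cite{rall}, with a smooth version of the weight cutoff used in \cite{aharonov23,fontana,schuster}. The new element is the error bound, which holds for every circuit and does not depend on its depth.

\begin{proposition}\label{pr:pauli}
Let $\Ut$ be a noisy circuit of ratio at most $\kappa$, let $Q$ be a Pauli operator, and let $\epsilon\in(0,1]$. One can sample in polynomial time a real weight $\zeta$ and a Pauli operator $Q'$ such that
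\begin{equation}
2^{-n/2}\big\|\Ut^\dagger(Q)-\E[\zeta\,Q']\big\|_F\le\epsilon,\qquad|\zeta|\le\epsilon^{1-\kappa}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{ap:pauli}.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}

We now turn the decompositions into classical estimators and apply them to CDR, first on most inputs and then on a fixed input. The section ends with a lower bound on the exponent.

\subsection{Complexity of the classical estimator}\label{sec:complexity}

Let $\rho_x=\Ut(\ket x\bra x)$ and $p_x(y)=\bra y\rho_x\ket y$. The basic estimator draws pairs $(\xi,W)$, samples an output $y$ of $W$ on input $x$, and averages $\xi\,o(y)$. For later use, we allow $o$ to be vector valued.

\begin{theorem}\label{th:sim}
Let $\Ut$ be a noisy circuit of ratio at most $\kappa$, let $\epsilon\in(0,1]$, and let $T=\lceil\epsilon^{-\pi\kappa}\rceil$. A randomized classical algorithm can do each of the following.
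\begin{enumerate}[(i)]
\item Let $x$ follow a $c$-flat distribution, and let $o$ take values in the Euclidean unit ball of $\mathbb R^K$. In time $T\poly(n,L,K)$ it outputs $\hat\phi$ with
\begin{equation}
\E\,\Big|\hat\phi-\sum_yp_x(y)\,o(y)\Big|^2\le c\,\epsilon^2,
\end{equation}
where the expectation is over $x$ and the algorithm. For a Pauli observable, time $\lceil\epsilon^{-2\kappa}\rceil\poly(n,L)$ suffices for mean square error $(c+1)\epsilon^2$.
\item For every $x$, in time $T\poly(n,L)$ it outputs a vector $\hat p$ with at most $T$ nonzero entries such that $\E\sum_y\big(\hat p(y)-p_x(y)\big)^2\le\epsilon^2$.
\item For every $x$, every Pauli operator $Q$ (including the identity) and every integer $r\ge2$, in time $T\poly(n,L,r)$ it estimates $\Tr(Q\rho_x^{\,r})$ with mean square error at most $\epsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:sim}.
\end{proof}

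Table \ref{tab} compares part (i) with earlier bounds. Its last column also holds for any efficiently computable diagonal observable.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Location of the noise & Earlier bound & Theorem \ref{th:sim}\\ \hline
All qubits in all layers & $\epsilon^{-O(\gamma^{-2}\log(1/\gamma))}$ \cite{schuster} & $\epsilon^{-O(1/\gamma)}$\\ \hline
All gates and readout & $n^{O(\gamma^{-1}\log(\sqrt d/\epsilon))}$ \cite{schuster} & $\epsilon^{-O(1/\gamma)}$\\ \hline
Non-Clifford gates only & $e^{O(\ell)}\epsilon^{-2}$ \cite{bennink} & $\epsilon^{-O(1/\gamma)}$\\ \hline
\end{tabular}
\caption{Time to estimate a Pauli expectation value with root mean square error $\epsilon$ over uniform inputs, for an arbitrary circuit of depth $d$ with depolarizing noise of small rate $\gamma$. Factors polynomial in $n$ and $L$ are omitted.}\label{tab}
\end{table}

Parts (ii) and (iii) involve no averaging over inputs or circuits. By (ii) and Markov's inequality, with probability at least $3/4$ the support of $\hat p$ contains every output of probability above $2\epsilon$. Thus, at a constant noise rate, an output that the device produces with inverse polynomial probability can also be found classically.

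These two parts also apply to purification-based QEM. The signal of echo verification \cite{obrien} is a difference of two output probabilities of a noisy circuit, so it is covered by (ii). Virtual distillation \cite{huggins,koczor} is designed to return $\Tr(Q\rho_x^{\,r})/\Tr(\rho_x^{\,r})$, and it has polynomial overhead when the denominator is at least inverse polynomial. In that regime, (iii) gives the same quotient to inverse polynomial accuracy in polynomial time.

As pointed out in \cite{schuster}, a statement like (i) cannot hold for every input unless $\mathrm{BPP}=\mathrm{BQP}$. With many qubits prepared in $\ket0$ and a small constant noise rate per gate, the circuit may be fault tolerant \cite{abo}.

\subsection{Simulation of CDR on most inputs}

We call a protocol \emph{non-adaptive} if it has the following form. It first chooses, possibly at random but independently of $x$, the noisy circuits for its $M$ shots. Each circuit is run independently on $\ket x$, and an efficiently computable function of the measured string, with at most $K$ values, is recorded. Finally, an arbitrary classical algorithm processes $x$, the circuits and the records. The last step includes computing the labels, fitting the model and evaluating it. CDR with any of the feature maps in \cite{source} has this form, with $M=NJ(S+1)$, and with $K=2$ for a Pauli observable.

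\begin{theorem}\label{th:cdr}
Consider a non-adaptive protocol whose circuits have size at most $L$ and ratio at most $\kappa$, and let $x$ follow a $c$-flat distribution. For every $\delta\in(0,1]$ there is a classical algorithm whose output distribution is within total variation distance $\delta$ of that of the protocol, on average over $x$. In addition to the classical steps of the protocol, it takes time
\begin{equation}
M\,\big(M\sqrt{cK}/\delta\big)^{\pi\kappa}\,\poly(n,L,K).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:sim}.
\end{proof}

Suppose that CDR, with its output clipped to $[-1,1]$, estimates the \emph{ideal} value $f_x(U)$ with mean square error $\eta^2$ over the inputs. Then the classical algorithm does so with mean square error at most $\eta^2+4\delta$. No assumption is made on the model, so the conclusion also applies to the non-linear models proposed as future work in \cite{source}. This extends Corollary 1 of \cite{schuster}, which concerns Pauli observables and whose polynomial running time relies on noise in all layers.

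\subsection{Simulation of CDR on a fixed input}

We now return to the input $\ket0^{\otimes n}$. Here accuracy on the target alone cannot imply an efficient simulation, because a fault-tolerant circuit is accurately estimated by its unmitigated value. However, CDR relies on something stronger: one vector of coefficients is meant to serve all circuits with a given structure. We show that this premise leads to a classical algorithm.

Fix a sequence of Clifford gates and $\ell$ Pauli rotations. A circuit with this structure is a pair $g=(\boldsymbol\theta,a)$, where $\boldsymbol\theta$ lists the angles and $a$ lists Pauli operators inserted at the input and after each gate. Pairs are added by adding the angles and multiplying the Pauli operators up to phase, which makes them an abelian group. Let $F(g)\in[-1,1]$ be the ideal expectation value of $O$. A feature is of \emph{insertion type} if its mean is
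\begin{equation}\label{eq:instype}
\phi_j(g)=\E\,F(g+e+h_j).
\end{equation}
Here $e$ adds $\pi$ to each angle independently with probability $(1-e^{-\gamma})/2$, which is dephasing of rate $\gamma$. The independent variable $h_j$ contains the deliberate insertions and all other faults. Its distribution has finite support, can be sampled efficiently, and does not depend on $g$.

With gate-independent Pauli noise that includes such dephasing, this covers the original CDR feature, the Pauli insertions of PEC, and the ZNE-based, insertion and insertion-ZNE feature maps of \cite{source}. An inserted rotation counts as a rotation of the target with angle zero, and it must be noisy in every feature. The geometric feature map is not of this type.

A family $\mathcal F$ of circuits is \emph{closed} if $g+e+h_j\in\mathcal F$ for all $g\in\mathcal F$ and all possible values of $e$ and of the $h_j$. For instance, if only Pauli operators are inserted, the circuits obtained from one target by Pauli insertions form a closed family. For a linear model $\hat F=\alpha_0+\sum_j\alpha_j\phi_j$, we define the \emph{overhead} and the \emph{bias} as
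\begin{equation}
A=\max\{1,\|\boldsymbol\alpha\|_1\},\qquad b=\sup_{g\in\mathcal F}|F(g)-\hat F(g)| .
\end{equation}
The usual estimator on the device uses $A^2/\epsilon^2$ shots for a statistical error $\epsilon$. A model is \emph{given} if $\|\boldsymbol\alpha\|_1$ is known and one can efficiently sample $j$ with probability proportional to $|\alpha_j|$, together with the sign of $\alpha_j$.

\begin{theorem}\label{th:fixed}
Let $\mathcal F$ be a family that is closed for the features of insertion type used below, and whose circuits have ratio at most $\kappa$ at dephasing rate $\gamma$. Let $k=\lceil\kappa\rceil$ and $\epsilon\in(0,1]$. The following holds for every $g\in\mathcal F$.
\begin{enumerate}[(i)]
\item Given a linear model with overhead $A$ and bias $b$, a classical algorithm estimates $F(g)$ with root mean square error at most $\epsilon+kA^{k-1}b$ in time
\begin{equation}
\big\lceil A^{2k}/\epsilon^2\big\rceil\poly(n,L,k).
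\end{equation}
\item Suppose that for every $b\in(0,1)$ a linear model with bias at most $b$ and overhead at most $Bb^{-\beta}$ can be constructed classically in time $\poly(n,L,B,1/b)$, where $B\ge1$ and $\beta\ge0$. Then, for fixed $\kappa$ and $\beta$, a classical algorithm estimates $F(g)$ with root mean square error at most $\epsilon$ in time $\poly(n,L,B,1/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:fixed}.
\end{proof}

The idea is to apply the model to its own features. It expresses an ideal circuit through noisy ones, each of which is an average of ideal circuits in $\mathcal F$. After $k$ rounds, the accumulated dephasing has made every rotation a Clifford mixture. For an unbiased model, the advantage of the device over a classical computer is therefore at most the passage from $A^{2k}$ to $A^2$. The coefficients need not come from a device either. If the perturbed training circuits contain $O(\log n)$ non-Clifford gates, their shots can be generated classically \cite{aaronson}.

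For a Pauli observable, no assumption on non-Clifford circuits is needed.

\begin{proposition}\label{pr:train}
Let $O$ be a Pauli observable and fix $a$. Suppose that a linear model with features of insertion type and overhead $A$ satisfies $|F(\boldsymbol\theta,a)-\hat F(\boldsymbol\theta,a)|\le1/2$ for all $\boldsymbol\theta\in(\frac\pi2\mathbb Z)^\ell$. Then $F(\boldsymbol\theta,a)$ can be computed exactly for every $\boldsymbol\theta\in\mathbb R^\ell$ in time $(2A)^{\ln2/\gamma}\poly(n,L)$.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:fixed}.
\end{proof}

The algorithm is the truncated enumeration of \cite{fontana}. The hypothesis on the Clifford circuits implies that the truncation discards only terms that vanish.

\subsection{Lower bound on the exponent}

The linear dependence of the exponent on $\kappa$ cannot be avoided, even if the decomposition may use Clifford circuits of any layout.

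\begin{proposition}\label{pr:lower}
Let $\Ut$ apply a $T$ gate to each of $n$ qubits, followed by dephasing of rate $\gamma<\frac12\ln2$. Let $\kappa=\ln2/(2\gamma)$ and $\epsilon=e^{-\gamma n}/2$. If $\sum_Pc_PP$ is a combination of Pauli operators with
\[
2^{-n/2}\Big\|\Ut^\dagger(X^{\otimes n})-\sum_Pc_PP\Big\|_F\le\epsilon ,
\]
then $\sum_P|c_P|\ge2^{-\kappa}\epsilon^{1-\kappa}$. The same bound holds for $\sum_W|c_W|$ whenever a combination of Clifford unitary channels satisfies $\|\Ut-\sum_Wc_W\mathcal W\|_{F\to F}\le\epsilon$.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:lower}.
\end{proof}

Hence Proposition \ref{pr:pauli} is optimal up to the factor $2^\kappa$, which does not depend on $\epsilon$. Theorem \ref{th:dec} is optimal up to the factor $\pi/2$ multiplying $\kappa$. This is a bound on decompositions and not on all classical algorithms. Nevertheless, an exponent $o(\kappa)$ in Theorem \ref{th:sim}(ii) would have a strong consequence. Dephasing of rate $\epsilon/\ell$ on $\ell$ $T$ gates changes output probabilities by at most $\epsilon$. The output probabilities of all \emph{ideal} Clifford+$T$ circuits could then be estimated to constant accuracy in time $2^{o(\ell)}\poly(n,L)$.

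\section{Conclusions}\label{sec:conclusions}

When the non-Clifford gates of a circuit are dephased or depolarized at a constant rate, the exponential weight of its Clifford decomposition can be replaced by a polynomial in the accuracy, measured in the induced Frobenius norm. This gives polynomial-time estimates of noisy expectation values on most inputs, and of output probabilities and moments on every input. For known noise of this kind, non-adaptive CDR with polynomially many outcomes per shot offers at most a polynomial speedup on most inputs. The same holds on a fixed input for the linear models of Theorem \ref{th:fixed}.

These statements are asymptotic. At the error rates of good hardware, $\kappa$ is in the hundreds or more, so the algorithms are not practical and a large polynomial speedup remains possible. The results also give no polynomial bound when the noise rate decreases polynomially with the size of the circuit.

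Several cases are left open. We do not sample from the full output distribution, and we do not treat non-unital noise, adaptive choices of circuits, or non-linear models on a fixed input. It would also be interesting to know whether the factor $\pi/2$ in Theorem \ref{th:dec} is necessary.

\begin{thebibliography}{99}\small
\bibitem{temme} K. Temme, S. Bravyi, and J. M. Gambetta, ``Error mitigation for short-depth quantum circuits,'' \emph{Phys. Rev. Lett.} 119, 180509, 2017.
\bibitem{li} Y. Li and S. C. Benjamin, ``Efficient variational quantum simulator incorporating active error minimization,'' \emph{Phys. Rev. X} 7, 021050, 2017.
\bibitem{strikis} A. Strikis, D. Qin, Y. Chen, S. C. Benjamin, and Y. Li, ``Learning-based quantum error mitigation,'' \emph{PRX Quantum} 2, 040330, 2021.
\bibitem{czarnik} P. Czarnik, A. Arrasmith, P. J. Coles, and L. Cincio, ``Error mitigation with Clifford quantum-circuit data,'' \emph{Quantum} 5, 592, 2021.
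\bibitem{lowe} A. Lowe et al., ``Unified approach to data-driven quantum error mitigation,'' \emph{Phys. Rev. Research} 3, 033098, 2021.
\bibitem{source} J. P\'erez-Guijarro, A. Pag\`es-Zamora, and J. R. Fonollosa, ``Extension of Clifford data regression methods for quantum error mitigation,'' arXiv:2411.16653, 2024.
\bibitem{takagi} R. Takagi, H. Tajima, and M. Gu, ``Universal sampling lower bounds for quantum error mitigation,'' \emph{Phys. Rev. Lett.} 131, 210602, 2023.
\bibitem{quek} Y. Quek, D. Stilck Fran\c{c}a, S. Khatri, J. J. Meyer, and J. Eisert, ``Exponentially tighter bounds on limitations of quantum error mitigation,'' \emph{Nature Physics} 20, 1648, 2024.
\bibitem{aharonov23} D. Aharonov, X. Gao, Z. Landau, Y. Liu, and U. Vazirani, ``A polynomial-time classical algorithm for noisy random circuit sampling,'' in \emph{Proc. STOC}, 2023.
\bibitem{fontana} E. Fontana, M. S. Rudolph, R. Duncan, I. Rungger, and C. C\^irstoiu, ``Classical simulations of noisy variational quantum circuits,'' arXiv:2306.05400, 2023.
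\bibitem{gonzalez} G. Gonz\'alez-Garc\'ia, J. I. Cirac, and R. Trivedi, ``Pauli path simulations of noisy quantum circuits beyond average-case,'' arXiv:2407.16068, 2024.
\bibitem{nelson} J. Nelson, J. Rajakumar, C. Yin, Y. F. Zhang, and M. J. Gullans, ``A polynomial-time classical sampler for noisy quantum circuits from statistical mechanics,'' arXiv:2610.00548, 2026.
\bibitem{schuster} T. Schuster, C. Yin, X. Gao, and N. Y. Yao, ``A polynomial-time classical algorithm for noisy quantum circuits,'' arXiv:2407.12768, version of October 2024.
\bibitem{hirschman} I. I. Hirschman, ``A convexity theorem for certain groups of transformations,'' \emph{J. Analyse Math.} 2, 209--218, 1953.
\bibitem{widder} D. V. Widder, ``Functions harmonic in a strip,'' \emph{Proc. Amer. Math. Soc.} 12, 67--72, 1961.
\bibitem{barvinok} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer, 2016.
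\bibitem{moitra} A. Moitra and M. Saks, ``A polynomial time algorithm for lossy population recovery,'' in \emph{Proc. FOCS}, 2013.
\bibitem{wild} D. S. Wild and \'A. M. Alhambra, ``Classical simulation of short-time quantum dynamics,'' \emph{PRX Quantum} 4, 020340, 2023.
\bibitem{rakovszky} T. Rakovszky, C. W. von Keyserlingk, and F. Pollmann, ``Dissipation-assisted operator evolution method for capturing hydrodynamic transport,'' \emph{Phys. Rev. B} 105, 075131, 2022.
\bibitem{aaronson} S. Aaronson and D. Gottesman, ``Improved simulation of stabilizer circuits,'' \emph{Phys. Rev. A} 70, 052328, 2004.
\bibitem{bennink} R. S. Bennink et al., ``Unbiased simulation of near-Clifford quantum circuits,'' \emph{Phys. Rev. A} 95, 062337, 2017.
\bibitem{zhang} R. Zhang, F. Wei, and Z. Wei, ``Enhancing classical simulation with noisy quantum devices,'' arXiv:2601.08772, 2026.
\bibitem{virmani} S. Virmani, S. F. Huelga, and M. B. Plenio, ``Classical simulability, entanglement breaking, and quantum computation thresholds,'' \emph{Phys. Rev. A} 71, 042328, 2005.
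\bibitem{buhrman} H. Buhrman, R. Cleve, M. Laurent, N. Linden, A. Schrijver, and F. Unger, ``New limits on fault-tolerant quantum computation,'' in \emph{Proc. FOCS}, 2006.
\bibitem{rall} P. Rall, D. Liang, J. Cook, and W. Kretschmer, ``Simulation of qubit quantum circuits via Pauli propagation,'' \emph{Phys. Rev. A} 99, 062337, 2019.
\bibitem{obrien} T. E. O'Brien et al., ``Error mitigation via verified phase estimation,'' \emph{PRX Quantum} 2, 020317, 2021.
\bibitem{huggins} W. J. Huggins et al., ``Virtual distillation for quantum error mitigation,'' \emph{Phys. Rev. X} 11, 041036, 2021.
\bibitem{koczor} B. Koczor, ``Exponential error suppression for near-term quantum devices,'' \emph{Phys. Rev. X} 11, 031057, 2021.
\bibitem{abo} D. Aharonov and M. Ben-Or, ``Fault-tolerant quantum computation with constant error rate,'' \emph{SIAM J. Comput.} 38, 1207--1282, 2008.
\bibitem{dankert} C. Dankert, R. Cleve, J. Emerson, and E. Livine, ``Exact and approximate unitary 2-designs and their application to fidelity estimation,'' \emph{Phys. Rev. A} 80, 012304, 2009.
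\bibitem{bravyi} S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, and M. Howard, ``Simulation of quantum circuits by low-rank stabilizer decompositions,'' \emph{Quantum} 3, 181, 2019.
\end{thebibliography}

\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{le:mix}}\label{ap:mix}

We omit the index $i$ and treat the two types of gate separately.

\emph{Type (R).} Let $\mathcal R_\theta$ denote conjugation by $e^{-\mathrm i\theta P/2}$. It fixes the operators that commute with $P$, and it maps an operator $B$ that anticommutes with $P$ to $\cos\theta\,B-\mathrm i\sin\theta\,PB$. For $j\in\{0,1,2,3\}$, define
\begin{equation}
\pi_j=e^{-u}\max\big\{0,\cos(\theta-j\pi/2)\big\}+\frac{1-e^{m-u}}4 .
\end{equation}
These numbers are nonnegative because $u\ge m$. They sum to one because $e^m=|\cos\theta|+|\sin\theta|$. Moreover, $\pi_0-\pi_2=e^{-u}\cos\theta$ and $\pi_1-\pi_3=e^{-u}\sin\theta$. Therefore,
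\begin{equation}
e^{-u\mathcal L}\circ\mathcal R_\theta=\sum_{j=0}^3\pi_j\,\mathcal R_{j\pi/2},
\end{equation}
since the two sides agree on both commuting and anticommuting operators. Each $\mathcal R_{j\pi/2}$ is a Clifford channel.

\emph{Type (G).} A unital channel $\mathcal E$ on $q$ qubits is determined by its real matrix $R_{\mathcal E}$ on the span of the $D=4^q-1$ non-identity Pauli operators. If $K_a$ are its Kraus operators, its trace as a linear map is $\sum_a|\Tr K_a|^2\ge0$. The identity operator contributes $1$ to this trace, so
\begin{equation}\label{eq:trace}
\Tr R_{\mathcal E}\ge-1 .
\end{equation}
The Clifford group is a unitary 2-design \cite{dankert}, so it acts irreducibly on the traceless complex matrices. For a uniformly random Clifford channel $\mathcal C$ and any $D\times D$ matrix $B$, the Schur orthogonality relations give
\begin{equation}
\E[R_{\mathcal C}]=0,\qquad D\,\E\big[\Tr(R_{\mathcal C}^TB)\,R_{\mathcal C}\big]=B .
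\end{equation}
Let $B$ be the matrix of $e^{-u\mathcal L}\circ\mathcal G$. The weights $1+D\Tr(R_{\mathcal C}^TB)$ then have mean one, and the weighted mean of $R_{\mathcal C}$ is $B$. It remains to show that the weights are nonnegative.

The noise depolarizes all $q$ qubits with probability $(1-e^{-u})^q$, and this event contributes zero to $B$. Hence $B=sR_{\mathcal E}$ for a unital channel $\mathcal E$, where
\begin{equation}
s=1-(1-e^{-u})^q\le qe^{-u}\le qe^{-m}=1/D .
\end{equation}
Applying \eqref{eq:trace} to $\mathcal C^{-1}\circ\mathcal E$ gives $1+D\Tr(R_{\mathcal C}^TB)\ge1-Ds\ge0$. \hfill$\square$

\section{Proof of Theorem \ref{th:dec}}\label{ap:dec}

The theorem follows from Lemmas \ref{le:mix} and \ref{le:contr}, together with the extrapolation formula below.

\begin{lemma}\label{le:extra}
Let $G$ be an entire function with values in a finite-dimensional complex normed space, and suppose that $\|G(\lambda)\|\le1$ whenever $\Re\lambda\ge0$. Then the pair $(\xi,\Lambda)$ defined in steps 1 and 2 of Section \ref{sec:dec} satisfies
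\begin{equation}
\big\|G(1)-\E[\xi\,G(\Lambda)]\big\|\le(1-\omega)\,\epsilon .
\end{equation}
\end{lemma}

By Lemma \ref{le:contr}, we can apply Lemma \ref{le:extra} to $G(\lambda)=\Ut_\lambda$ with the norm $\|\cdot\|_{F\to F}$. Since $\Lambda\gamma_i\ge\kappa\gamma_i\ge m_i$, Lemma \ref{le:mix} shows that step 3 is well defined and that $\E[\mathcal W\mid t]=\Ut_\Lambda$. Thus $\E[\xi\mathcal W]=\E[\xi\,\Ut_\Lambda]$, which proves the first bound in \eqref{eq:main}. The second follows from the definition of $\xi$ and \eqref{eq:omega}. \hfill$\square$

\subsection{Proof of Lemma \ref{le:contr}}

The Pauli operators form an orthogonal basis for the Frobenius inner product. In this basis $e^{-\lambda\gamma_i\mathcal L_i}$ is diagonal, with entries $e^{-\lambda\gamma_iw_i(Q)}$. These have modulus at most one when $\Re\lambda\ge0$, so the map is a contraction.

Every other factor in \eqref{eq:circuit} is a unital channel $\mathcal E$. The Kadison--Schwarz inequality and trace preservation give
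\begin{equation}
\Tr\big(\mathcal E(B)^\dagger\mathcal E(B)\big)\le\Tr\mathcal E(B^\dagger B)=\Tr B^\dagger B ,
\end{equation}
so these factors are also contractions. Compositions and averages of contractions are contractions. \hfill$\square$

\subsection{Proof of Lemma \ref{le:extra}}

We use the Poisson formula for a strip \cite{widder}. If $H$ is bounded and continuous on $0\le\Re z\le1$ and holomorphic in the interior, then for $0<\omega<1$,
\begin{equation}\label{eq:poisson}
H(\omega)=\int_{\mathbb R}k_0(t)\,H(\mathrm it)\,dt+\int_{\mathbb R}k_1(t)\,H(1+\mathrm it)\,dt ,
\end{equation}
where
\begin{equation}
k_0(t)=\frac{\sin\pi\omega}{2(\cosh\pi t-\cos\pi\omega)},\qquad
k_1(t)=\frac{\sin\pi\omega}{2(\cosh\pi t+\cos\pi\omega)} .
\end{equation}
The formula extends to vector-valued functions coordinate by coordinate. Both kernels are positive and even, and differentiation confirms that
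\begin{equation}\label{eq:cdf}
\int_0^tk_1(s)\,ds=\frac1\pi\arctan\Big(\tan\frac{\pi\omega}2\,\tanh\frac{\pi t}2\Big).
\end{equation}
Hence $\int_{\mathbb R}k_1=\omega$, and taking $H=1$ gives $\int_{\mathbb R}k_0=1-\omega$. By \eqref{eq:cdf}, the variable $t$ of step 1 has density $2k_1(t)/\omega$ on $[0,\infty)$.

Let $\lambda(z)=\kappa\sin(\pi z/2)$. For $0\le u\le1$ and real $t$,
\begin{equation}
\Re\lambda(u+\mathrm it)=\kappa\sin(\pi u/2)\cosh(\pi t/2)\ge0 .
\end{equation}
Moreover, $\lambda(\omega)=1$ and $\lambda(1+\mathrm it)=\kappa\cosh(\pi t/2)$. Set $\nu=\ln(1/\epsilon)/\omega$ and
\begin{equation}
H(z)=e^{\nu(z-\omega)}\,G(\lambda(z)).
\end{equation}
This function is entire and bounded on the strip, and $H(\omega)=G(1)$.

On the left boundary, $\|H(\mathrm it)\|\le e^{-\nu\omega}=\epsilon$. The first integral in \eqref{eq:poisson} therefore has norm at most $(1-\omega)\epsilon$. In the second integral, both $k_1(t)$ and $\lambda(1+\mathrm it)$ are even in $t$, and $e^{\nu(1-\omega)}=\epsilon^{1-1/\omega}$. It equals
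\begin{equation}
\int_0^\infty\frac{2k_1(t)}\omega\;\omega\,\epsilon^{1-1/\omega}\cos(\nu t)\;G\big(\kappa\cosh(\pi t/2)\big)\,dt=\E[\xi\,G(\Lambda)] ,
\end{equation}
which completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{pr:pauli}}\label{ap:pauli}

It suffices to prove the statement for fixed $\mathcal C_0,\dots,\mathcal C_\ell$. The general case follows by sampling them first and using the triangle inequality.

Let $Q(\lambda)=(\Ut_{\bar\lambda})^\dagger(Q)$. By Lemma \ref{le:contr}, $\|Q(\lambda)\|_F\le2^{n/2}$ for $\Re\lambda\ge0$. We compute $Q(\lambda)$ by propagating $Q$ backwards. The Clifford channels map Pauli operators to signed Pauli operators. When a Pauli operator $R$ reaches the $i$th noisy gate, there are two cases.
\begin{itemize}
\item If $w_i(R)=0$, it is left unchanged by the noise and by the gate.
\item If $w_i(R)\ge1$, it is multiplied by $e^{-\lambda\gamma_iw_i(R)}$, and $\mathcal G_i^\dagger$ maps it to a real combination of Pauli operators. The absolute values of the coefficients sum to at most $e^{m_i}\le e^{\kappa\gamma_i}$. For type (R) the sum is $|\cos\theta_i|+|\sin\theta_i|$. For type (G) there are at most $4^q-1$ coefficients and their squares sum to at most one, so the sum is at most $\sqrt{4^q-1}$.
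\end{itemize}
Expanding all the gates gives a finite sum over paths $\sigma$,
\begin{equation}
Q(\lambda)=\sum_\sigma c_\sigma\,e^{-\lambda w_\sigma}\,Q_\sigma ,
\end{equation}
where $Q_\sigma$ is a Pauli operator, $c_\sigma$ is real, and $w_\sigma\ge0$ is the sum of the terms $\gamma_iw_i(R)$ along the path.

Let $\tau=\ln(1/\epsilon)$ and define the cutoff
\begin{equation}
\psi(w)=e^{-w}-e^{-\tau}e^{-|w-\tau|}.
\end{equation}
It vanishes for $w\ge\tau$, and $0\le\psi(w)\le e^{-w}$ for $w<\tau$. Using $e^{-|s|}=\int_{\mathbb R}\frac{e^{-\mathrm its}}{\pi(1+t^2)}dt$, we obtain
\begin{equation}
Q(1)-\sum_\sigma c_\sigma\,\psi(w_\sigma)\,Q_\sigma=\epsilon\int_{\mathbb R}\frac{e^{\mathrm it\tau}\,Q(\mathrm it)}{\pi(1+t^2)}\,dt .
\end{equation}
The right-hand side has Frobenius norm at most $\epsilon\,2^{n/2}$.

Finally, sample a path by choosing each branch with probability proportional to the absolute value of its coefficient. If all coefficients at some gate vanish, output $\zeta=0$. Otherwise, output $Q'=Q_\sigma$ and $\zeta=c_\sigma\psi(w_\sigma)/\Pr[\sigma]$. Then $\E[\zeta Q']=\sum_\sigma c_\sigma\psi(w_\sigma)Q_\sigma$. Each gate in the second case contributes a factor of at most $e^{\kappa\gamma_i}$ to $|c_\sigma|/\Pr[\sigma]$, and at least $\gamma_i$ to $w_\sigma$. Therefore,
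\begin{equation}
|\zeta|\le e^{\kappa w_\sigma}\psi(w_\sigma)\le e^{(\kappa-1)\tau}=\epsilon^{1-\kappa}.
\end{equation}
\hfill$\square$

\section{Proofs of Theorems \ref{th:sim} and \ref{th:cdr}}\label{ap:sim}

\subsection{Proof of Theorem \ref{th:sim}}

Each estimate based on Theorem \ref{th:dec} is the average of $T$ independent copies of a vector $\xi Z$ with Euclidean norm $|Z|\le1$. Since $\pi\kappa\ge2/\omega$, the total variance of this average is at most
\begin{equation}\label{eq:var}
\frac{\omega^2\epsilon^{2-2/\omega}}{T}\le\omega^2\epsilon^2 .
\end{equation}
As $(1-\omega)^2+\omega^2\le1$ and $c\ge1$, it suffices to bound the squared bias by $(1-\omega)^2\epsilon^2$, with an extra factor $c$ in part (i). Let $\mathcal E=\Ut-\E[\xi\mathcal W]$, and let $y$ be a sample of the output of $W$ on input $x$.

\emph{Part (i).} Take $Z=o(y)$. Let $O_j$ be the diagonal observable given by the $j$th coordinate of $o$, so that $\sum_j\|O_j\|_F^2\le2^n$. Up to sign, the $j$th coordinate of the bias is $\bra x\mathcal E^\dagger(O_j)\ket x$. A map and its adjoint have the same norm, so Theorem \ref{th:dec} gives
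\begin{equation}\label{eq:avg}
\E_x\sum_j\big|\bra x\mathcal E^\dagger(O_j)\ket x\big|^2\le\frac c{2^n}\sum_j\|\mathcal E^\dagger(O_j)\|_F^2\le c\,(1-\omega)^2\epsilon^2 .
\end{equation}
The passage from the Frobenius norm to an average over inputs is the one used in Lemma 1 of \cite{schuster}.

For a Pauli observable $Q$, average $\lceil\epsilon^{-2\kappa}\rceil$ copies of $\zeta\bra xQ'\ket x$ from Proposition \ref{pr:pauli}. The variance is at most $\epsilon^2$. The mean squared bias is at most $c\epsilon^2$, by the first inequality in \eqref{eq:avg} applied to $\Ut^\dagger(Q)-\E[\zeta Q']$.

\emph{Part (ii).} Take $Z$ to be the standard basis vector of $\mathbb R^{2^n}$ indexed by $y$, stored as that index. The average has at most $T$ nonzero entries. Up to sign, its bias is the diagonal of $\mathcal E(\ket x\bra x)$, whose Euclidean norm is at most $\|\mathcal E(\ket x\bra x)\|_F\le(1-\omega)\epsilon$.

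\emph{Part (iii).} Let $\rho(\lambda)=\Ut_\lambda(\ket x\bra x)$ and $G(\lambda)=\Tr\big(Q\rho(\lambda)^r\big)$. For $r\ge2$ and $\Re\lambda\ge0$, H\"older's inequality for Schatten norms and Lemma \ref{le:contr} give
\begin{equation}
|G(\lambda)|\le\|\rho(\lambda)^r\|_1\le\|\rho(\lambda)\|_F^r\le1 .
\end{equation}
Thus Lemma \ref{le:extra} applies to $G$. Draw $(\xi,\Lambda)$ once, and then draw $W_1,\dots,W_r$ independently from $\Ut_\Lambda$. With $\ket{\psi_j}=W_j\ket x$, take
\begin{equation}
Z=\Re\Big(\bra{\psi_r}Q\ket{\psi_1}\,\langle\psi_1|\psi_2\rangle\cdots\langle\psi_{r-1}|\psi_r\rangle\Big).
\end{equation}
Inner products of stabilizer states, including their phases, can be computed in polynomial time \cite{bravyi}. We have $|Z|\le1$ and $\E[Z\mid t]=G(\Lambda)$, because $G(\Lambda)$ is real. By Lemma \ref{le:extra}, the bias is at most $(1-\omega)\epsilon$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:cdr}}

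The algorithm chooses the circuits as the protocol does. Since this choice is independent of $x$, we may condition on it without changing the distribution of $x$. Set $\epsilon=\delta/(M\sqrt{cK})$.

Consider one shot, and let $u_x\in\mathbb R^K$ be the distribution of its record. Apply Theorem \ref{th:sim}(i) with $o(y)$ equal to the indicator vector of the record. Project the estimate $\hat\phi$ onto the probability simplex, which does not increase its Euclidean distance to $u_x$, and sample a record from the result. If $\bar u_x$ denotes the distribution of the simulated record, then
\begin{equation}
\E_x\,\tfrac12\|\bar u_x-u_x\|_1\le\tfrac12\sqrt K\;\E\,|\hat\phi-u_x|\le\tfrac12\sqrt{cK}\,\epsilon\le\frac\delta M .
\end{equation}
Repeat this for each shot with fresh randomness. Given $x$, both the real and the simulated records are independent across shots, so the total variation distance between their joint distributions is at most the sum over the $M$ shots. Its average over $x$ is at most $\delta$, and the final classical processing cannot increase it. The running time is that of $M$ calls to Theorem \ref{th:sim}(i). \hfill$\square$

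\section{Proofs of Theorem \ref{th:fixed} and Proposition \ref{pr:train}}\label{ap:fixed}

\subsection{Proof of Theorem \ref{th:fixed}}

Both parts follow from one lemma, which allows a different model in each round.

\begin{lemma}\label{le:iter}
Under the assumptions of Theorem \ref{th:fixed}, suppose that $k$ linear models are given, with overheads at most $A_1,\dots,A_k$ and biases at most $b_1,\dots,b_k$. Let $\Gamma_0=1$ and $\Gamma_i=A_1\cdots A_i$. For every $g\in\mathcal F$, one can sample in polynomial time a variable $Z$ with
\begin{equation}
|Z|\le\Gamma_k,\qquad|F(g)-\E Z|\le\sum_{i=1}^k\Gamma_{i-1}b_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $\boldsymbol\alpha^{(i)}$ be the coefficients of the $i$th model. Since $\mathcal F$ is closed, the formula
\begin{equation}
(\mathcal T_iG)(g)=\alpha^{(i)}_0+\sum_{j\ge1}\alpha^{(i)}_j\,\E\,G\big(g+e+h^{(i)}_j\big)
\end{equation}
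defines an affine map on the bounded functions $G$ on $\mathcal F$. In the supremum norm, $\mathcal T_i$ is Lipschitz with constant $A_i$, and $\|F-\mathcal T_iF\|_\infty\le b_i$. Telescoping gives
\begin{equation}
\|F-\mathcal T_1\cdots\mathcal T_kF\|_\infty
\le\sum_{i=1}^k\big\|\mathcal T_1\cdots\mathcal T_{i-1}F-\mathcal T_1\cdots\mathcal T_{i-1}(\mathcal T_iF)\big\|_\infty
\le\sum_{i=1}^k\Gamma_{i-1}b_i .
\end{equation}
It remains to construct $Z$ with mean $(\mathcal T_1\cdots\mathcal T_kF)(g)$.

Start with weight one. In round $i=1,\dots,k$, output zero if $\boldsymbol\alpha^{(i)}=0$. Otherwise, draw $j$ with probability $|\alpha^{(i)}_j|/\|\boldsymbol\alpha^{(i)}\|_1$, and multiply the weight by $\operatorname{sign}(\alpha^{(i)}_j)\|\boldsymbol\alpha^{(i)}\|_1$. If $j=0$, stop and output the weight. If $j\ge1$, draw a sample $h^{(i)}$ of $h^{(i)}_j$. None of these choices depends on the dephasing variables $e^{(1)},\dots,e^{(k)}$ of the $k$ rounds, which are not sampled.

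If all rounds are completed, the weight must be multiplied by an unbiased estimate of
\begin{equation}\label{eq:last}
\E\,F\big(g'+e^{(1)}+\dots+e^{(k)}\big),\qquad g'=g+h^{(1)}+\dots+h^{(k)} ,
\end{equation}
where the expectation is over the $e^{(i)}$ only. We have $g'\in\mathcal F$, because zero is a possible value of $e$. The sum of the $e^{(i)}$ acts as independent dephasing of rate $k\gamma$ on each rotation, and $k\gamma\ge\kappa\gamma$ is at least the value $m_i$ of any rotation in $g'$. By Lemma \ref{le:mix}, \eqref{eq:last} is the expectation value of $O$ in a mixture of Clifford circuits. Draw one of them, sample its output $y$, and return the weight times $o(y)$. The result has the required mean and absolute value at most $\Gamma_k$.
\end{proof}

For part (i), use the same model in every round. The bias of $Z$ is at most $kA^{k-1}b$, and the average of $\lceil A^{2k}/\epsilon^2\rceil$ copies has standard deviation at most $\epsilon$.

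For part (ii), choose successively
\begin{equation}
b_i=\frac{\epsilon}{2k\,\Gamma_{i-1}},\qquad A_i=B\,b_i^{-\beta}.
\end{equation}
The bias of $Z$ is then at most $\epsilon/2$. With $C=B(2k/\epsilon)^\beta$ we have $\Gamma_i=C\,\Gamma_{i-1}^{1+\beta}$, and hence
\begin{equation}
\Gamma_k=C^{\,1+(1+\beta)+\dots+(1+\beta)^{k-1}} .
\end{equation}
For fixed $k$ and $\beta$, both $\Gamma_k$ and the numbers $1/b_i$ are polynomial in $B$ and $1/\epsilon$. The models can therefore be constructed in polynomial time. Averaging $\lceil4\Gamma_k^2/\epsilon^2\rceil$ copies of $Z$ reduces the standard deviation to at most $\epsilon/2$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:train}}

Propagate $O$ backwards through the ideal circuit. If the current Pauli operator $R$ commutes with $P_i$, the $i$th rotation leaves it unchanged. Otherwise it branches into $\cos\theta_i\,R+\sin\theta_i\,(\mathrm iP_iR)$. This defines a binary tree that does not depend on $\boldsymbol\theta$. Each leaf has a set $I$ of rotations at which its path branches, and a value $v\in\{0,\pm1\}$, which is the expectation of its final operator in $\ket0^{\otimes n}$. The number $F(\boldsymbol\theta,a)$ is the sum over the leaves of $v$ times the product of the sines and cosines along the path.

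Fix a leaf with $v\ne0$ and $I\ne\emptyset$. Set $\theta_i^*=\pi/2$ if its path takes the sine branch at rotation $i$, and $\theta_i^*=0$ otherwise. For $u\in\{0,1\}^\ell$, let $g_u=(\boldsymbol\theta^*+\pi u,a)$ and $\chi(u)=(-1)^{\sum_{i\in I}u_i}$. At these angles every other leaf has coefficient zero, so $F(g_u)=v\,\chi(u)$.

By \eqref{eq:instype}, $\phi_j(g_u)$ is the average of $G_j(u')=\E\,F(g_{u'}+h_j)$ over the strings $u'$ obtained by flipping each bit of $u$ independently with probability $(1-e^{-\gamma})/2$. Since $|G_j|\le1$, for uniform $u$ we have
\begin{equation}
\big|\E_u[\chi(u)\,\phi_j(g_u)]\big|=e^{-\gamma|I|}\,\big|\E_u[\chi(u)\,G_j(u)]\big|\le e^{-\gamma|I|}.
\end{equation}
The constant $\alpha_0$ is orthogonal to $\chi$, and all the $g_u$ are Clifford circuits. The hypothesis therefore gives
\begin{equation}
1=\big|\E_u[\chi(u)F(g_u)]\big|\le\tfrac12+A\,e^{-\gamma|I|},
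\end{equation}
that is, $|I|\le\ln(2A)/\gamma$. A depth-first search that abandons every path with more branchings than this loses only leaves with $v=0$. It follows at most $2^{\ln(2A)/\gamma}=(2A)^{\ln2/\gamma}$ paths, each in polynomial time. \hfill$\square$

\section{Proof of Proposition \ref{pr:lower}}\label{ap:lower}

Let $B=\big((X-Y)/\sqrt2\big)^{\otimes n}$, so that $\|B\|_F=2^{n/2}$. The circuit satisfies $\Ut^\dagger(X^{\otimes n})=e^{-\gamma n}B=2\epsilon B$. By the Cauchy--Schwarz inequality, an approximation as in the statement satisfies
\begin{equation}
\Big|2^{-n}\Tr\Big(B\sum_Pc_PP\Big)\Big|\ge2\epsilon-\epsilon=\epsilon .
\end{equation}
On the other hand, $|2^{-n}\Tr(BP)|\le2^{-n/2}$ for every Pauli operator $P$. Hence
\begin{equation}
\sum_P|c_P|\ge\epsilon\,2^{n/2}=\epsilon\,e^{\kappa\gamma n}=\epsilon\,(2\epsilon)^{-\kappa}.
\end{equation}
For the second claim, note that $\mathcal W^\dagger(X^{\otimes n})$ is a signed Pauli operator for every Clifford unitary $W$. Thus $\sum_Wc_W\mathcal W^\dagger(X^{\otimes n})$ is an approximation of the kind just considered, and its Pauli coefficients have absolute sum at most $\sum_W|c_W|$. \hfill$\square$

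\end{appendices}
\end{document}
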